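\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dv}{\mathit{div}}

\title{Result Diversification by Multi-objective Evolutionary Algorithms\\ with Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Result diversification asks for a feasible set of items that maximizes a monotone submodular quality plus a sum of pairwise distances. Qian, Liu and Zhou showed that the evolutionary algorithm GSEMO finds a $(1/2)$-approximation within $enk^3/2$ expected iterations when at most $k$ of $n$ items may be chosen. We give a short, self-contained proof. One comparison of averages replaces the weighted combination of four relations behind the earlier analyses, and one monotone quantity replaces the nested analysis of the population. We obtain the stated bound for every $k\ge2$. For $k=1$ that bound is false, and $2en$ holds instead. We also give a short proof of the companion ratio $1/2-\epsilon/(4n)$ for matroid constraints. It covers static and dynamic environments at once, and improves the running time for rank at least three.
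\end{abstract}

\section{Introduction}

A page of search results, a summary or a set of features should consist of items that are useful and unlike one another. The result diversification problem expresses this as
\begin{equation}\label{eq:problem}
\arg\max\nolimits_{X\subseteq V}\ g(X)=f(X)+\lambda\cdot\dv(X)\quad\text{s.t.}\quad X\in\mathcal F,
\end{equation}
where $V$ has $n$ items, $f$ is monotone submodular, $\lambda\ge0$, $\dv(X)$ is the sum of the pairwise distances in $X$ under a metric, and $\mathcal F$ is the family of feasible sets.

The first case to be studied had $f\equiv0$ and the constraint $|X|\le k$. Ravi \textit{et al.}~\cite{ravi} proved a ratio of $1/4$ for the greedy algorithm, and Birnbaum and Goldman~\cite{birnbaum} raised it to $1/2$ using factor-revealing linear programs. Borodin \textit{et al.}~\cite{borodin} obtained $1/2$ for general $f$, which is optimal under the planted clique assumption. The core of their proof is a lower bound on the distances between a partial solution and the optimal items that it lacks. They derive it by adding four relations with specially chosen multipliers. The same calculation is used for relaxed triangle inequalities in~\cite{zadeh}, and the recent private algorithms of Zadicario and Milo~\cite{zadicario} adapt the same lemma.

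When $\mathcal F$ is a matroid, local search achieves the ratio $1/2$~\cite{abbassi,borodin}. For distances of negative type, Cevallos \textit{et al.}~\cite{cevallos} proved a better ratio, with geometric convergence from any starting basis.

Qian, Liu and Zhou~\cite{qian} showed that a multi-objective evolutionary algorithm (MOEA), the GSEMO, matches the guarantees for metrics. Their main theorem gives the ratio $1/2$ under a cardinality constraint in $enk^3/2$ expected iterations. Its proof carries out the multiplier calculation, with a separate case for a single missing item. It then follows a level index of the population, in the manner of Friedrich and Neumann~\cite{friedrich}, with a second measure of progress inside each level. Their matroid and dynamic theorems use three phases and quote two exchange inequalities from~\cite{borodin}.

We reprove these three theorems from the definitions. The only outside tools are elementary matroid facts and Hall's theorem, and the cardinality case needs neither.
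\begin{itemize}
\item For a cardinality constraint, we prove the ratio $1/2$ and the bound $enk^3/2$ (\textbf{Theorem~\ref{thm:card}}; Theorem~1 of~\cite{qian}). The metric inequality takes two displayed lines, without multipliers or cases. Progress is measured by one number that never decreases. The statement in~\cite{qian} must be read with $k\ge2$, as we show by an example.
\item For a matroid of rank $r$, we prove the ratio $1/2-\epsilon/(4n)$ from an arbitrary feasible start (\textbf{Theorem~\ref{thm:matroid}}; Theorem~6 of~\cite{qian}). The middle phase of the earlier proof disappears. For $r\ge3$ the bound improves from $O(rn^3(n+(r\log r)/\epsilon))$ to $O(r^2n^2\log(2+n/\epsilon))$.
\item For dynamic environments, the guarantee is then a special case (\textbf{Theorem~\ref{thm:dynamic}}; Theorem~7 of~\cite{qian}).
\end{itemize}
The corollaries of~\cite{qian} on relaxed triangle inequalities follow too, one with a better ratio. We do not revisit its results on other diversity measures or other reformulations.

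Sections~\ref{sec:problem} and~\ref{sec:moea} describe the problem and the algorithm. Sections~\ref{sec:card}--\ref{sec:dynamic} treat the three settings in turn, and Section~\ref{sec:conclusion} concludes.

\section{Result Diversification}\label{sec:problem}

Write $X+v=X\cup\{v\}$, $X-v=X\setminus\{v\}$ and $f(v\mid X)=f(X+v)-f(X)$. The quality function satisfies $f(\emptyset)=0$ and is monotone submodular, that is, $f(v\mid X)\ge f(v\mid Y)\ge0$ whenever $X\subseteq Y$. For any $X,Y\subseteq V$, adding the items of $Y$ to $X$ one at a time gives
\begin{equation}\label{eq:sub}
\sum_{v\in Y}f(v\mid X)\ \ge\ f(X\cup Y)-f(X)\ \ge\ f(Y)-f(X).
\end{equation}

For a metric $d$ on $V$, put
\[
\dv(X)=\sum_{\{u,v\}\subseteq X}d(u,v),\qquad d(u,Y)=\sum_{v\in Y}d(u,v),\qquad d(X,Y)=\sum_{u\in X}d(u,Y).
\]
Thus $\dv(X+v)-\dv(X)=d(v,X)$ for $v\notin X$.

Under a \emph{cardinality constraint}, $\mathcal F=\{X:|X|\le k\}$ with $k\le n$. Under a \emph{matroid constraint}, $\mathcal F$ consists of the independent sets of a matroid. In both cases $r\ge1$ denotes the largest feasible size, so $r=k$ in the first. As $g$ is monotone, problem~\eqref{eq:problem} has an optimal solution $O$ of size $r$. We fix one and write $\OPT=g(O)$.

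\section{Multi-objective Evolutionary Algorithms}\label{sec:moea}

Following~\cite{qian}, we replace~\eqref{eq:problem} by the maximization of two objectives $(f_1,f_2)$, where $f_2(X)$ is $-|X|$ or $|X|$. A set $X$ \emph{weakly dominates} $Y$ if $f_i(X)\ge f_i(Y)$ for $i=1,2$. It \emph{dominates} $Y$ if, in addition, one inequality is strict.

The GSEMO~\cite{laumanns}, in the form used in~\cite{qian}, keeps a population $P$. Unless stated otherwise, it starts with $P=\{\emptyset\}$. One iteration is as follows.
\begin{enumerate}
\item Pick $X\in P$ uniformly at random.
\item Generate $X'$ by switching the membership of each item independently with probability $1/n$.
\item If $X'$ is feasible and no member of $P$ dominates it, remove the members that $X'$ weakly dominates and insert $X'$.
\end{enumerate}
The output is the member of $P$ with the largest $g$ value. We use two standard properties.

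\medskip\noindent\textbf{(P1)} \emph{If a feasible set is the initial set or has been generated, then $P$ contains a set weakly dominating it at all later times.} Indeed, a feasible set is rejected or removed only in favor of one that weakly dominates it.

\medskip\noindent\textbf{(P2)} \emph{An iteration picks a given member and switches exactly $h\ge1$ given items with probability at least}
\[
p_h=\frac1{r+1}\cdot\frac1{n^h}\Bigl(1-\frac1n\Bigr)^{n-h}\ \ge\ \frac1{e(r+1)n^h}.
\]
Indeed, of two sets of equal size one weakly dominates the other, so $P$ has at most one member of each size. The bound holds whatever the history. The expected wait for a desired move is therefore at most $1/p_h$, even if the desired move changes from one iteration to the next.

\section{MOEAs for Result Diversification with a Cardinality Constraint}\label{sec:card}

The objectives chosen in~\cite{qian} are
\begin{equation}\label{eq:bi-card}
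f_1(X)=\frac12\Bigl(1+\frac{|X|}k\Bigr)f(X)+\lambda\cdot\dv(X),\qquad f_2(X)=-|X|.
\end{equation}

\begin{theorem}\label{thm:card}
Under a cardinality constraint with $k\ge2$, the GSEMO with objectives~\eqref{eq:bi-card} finds a feasible set $X$ with $g(X)\ge\OPT/2$ within $enk^3/2$ expected iterations.
\end{theorem}

The proof uses two lemmas. The first is the metric inequality of Borodin \textit{et al.}~\cite{borodin}. Summing triangle inequalities through a third item goes back to~\cite{ravi}. The multipliers become unnecessary once all pairs of missing items are routed through the \emph{one} item of $X$ that is nearest to them on average.

\begin{lemma}\label{lem:metric}
Let $1\le|X|<k$ and $C=O\setminus X$. Then
\[
\frac{\dv(O)}{k(k-1)}\le\frac{d(X,C)}{|X|\,|C|}.
\]
\end{lemma}
\begin{proof}
For $x\in X$ let $m(x)=d(x,C)/|C|$, and let $\mu=m(z)$ be the smallest of these numbers. Put $A=O\cap X$ and $M=\sum_{x\in A}m(x)$. For $x,y\in A$, averaging the triangle inequality over the items of $C$ gives $d(x,y)\le m(x)+m(y)$. For $u,v\in C$ we use $d(u,v)\le d(z,u)+d(z,v)$. Sum over the pairs inside $A$, between $A$ and $C$, and inside $C$. Since $|A|+|C|=k$,
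\[
\dv(O)\le(|A|-1)M+|C|M+(|C|-1)|C|\mu\le(k-1)(M+|C|\mu).
\]
Since $m(x)\ge\mu$ on $X$, $A\subseteq X$ and $|X|<k$,
\[
\frac{M+|C|\mu}{k}=\mu+\frac1k\sum_{x\in A}(m(x)-\mu)\le\mu+\frac1{|X|}\sum_{x\in X}(m(x)-\mu)=\frac{d(X,C)}{|X|\,|C|}.\qedhere
\]
\end{proof}

The second lemma is the greedy step of~\cite{borodin,qian}, stated directly for $f_1$. Put
\[
a=\frac{f(O)}{2k},\qquad b=\frac{\lambda\cdot\dv(O)}{k(k-1)}.
\]

\begin{lemma}\label{lem:add}
If $|X|<k$, then some $v\notin X$ satisfies $f_1(X+v)\ge f_1(X)+a+|X|\,b$.
\end{lemma}
\begin{proof}
For $v\in C=O\setminus X$, the definition of $f_1$ gives
\[
f_1(X+v)-f_1(X)\ge\frac{f(v\mid X)}2+\frac{f(X)}{2k}+\lambda\cdot d(v,X).
\]
Average over $v\in C$. The first term is nonnegative and $|C|\le k$, so by~\eqref{eq:sub} its average is at least $(f(O)-f(X))/(2k)$. The last term averages at least $|X|\,b$, by Lemma~\ref{lem:metric} or trivially if $X=\emptyset$.
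\end{proof}

We keep the thresholds of~\cite{qian}, namely $t_j=ja+\binom j2b$. They satisfy $t_0=0$, $t_{j+1}-t_j=a+jb$ and $t_k=\OPT/2$. Instead of assigning a level to the population, we compare each set with the threshold for its own size.

\begin{proof}[Proof of Theorem~\ref{thm:card}]
We may assume $\OPT>0$, so $a+b>0$. Since $g\ge f_1$ on feasible sets, it suffices to reach $f_1\ge t_k$. Put $\tau=en(k+1)\ge1/p_1$.

Call a feasible set $X$ \emph{good} if $f_1(X)\ge t_{|X|}$. The empty set is good, and stays in $P$ by (P1). The step of Lemma~\ref{lem:add} takes good sets to good sets. A set that weakly dominates a good set is also good, because $t_j$ is nondecreasing. Let the \emph{leader} be the good member of $P$ with the largest $f_1$ value, and call this value $\Phi$. By (P1), $\Phi$ never decreases, and it is at least the value of every good set generated so far.

\emph{Phase 1: within $2\tau$ expected iterations, a good pair is generated whose $f_1$ value exceeds that of every set of size at most one.}

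Suppose $f\not\equiv0$. A singleton of maximum $f_1$ value is generated from $\emptyset$ within $\tau$ expected iterations. Its value is positive, so by (P1) such a singleton is in $P$ from then on. It is good by Lemma~\ref{lem:add} applied to $\emptyset$. Within $\tau$ more expected iterations, the step of Lemma~\ref{lem:add} is applied to it. This gains at least $a+b>0$ and gives the required pair.

Suppose $f\equiv0$. The farthest pair $\{u,v\}$ in $O$ has $f_1(\{u,v\})\ge2b=2t_2>0$. For every other item $w$,
\begin{equation}\label{eq:pairs}
f_1(\{u,w\})+f_1(\{v,w\})\ge f_1(\{u,v\}),
\end{equation}
so $\{u,w\}$ or $\{v,w\}$ is good. Together with $\{u,v\}$, this gives $n-1$ good pairs. Each iteration generates one of them from $\emptyset$ with probability at least $(n-1)p_2=p_1$. All smaller sets have value $0$, so $\tau$ expected iterations suffice.

\emph{Phase 2: raising $\Phi$ to $t_k$ when $k\ge3$.}

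From now on $\Phi\ge t_2$, and the leader has at least two items. While $\Phi<t_k$ it has fewer than $k$ items, since it is good. By Lemma~\ref{lem:add} and (P2), $\Phi$ then rises by at least $a+2b$ within $\tau$ expected iterations. Let $N=\binom k2\ge k\ge3$. At most $N-2$ rises are needed, because
\[
t_2+(N-2)(a+2b)=Na+(2N-3)b\ge ka+Nb=t_k.
\]
The two phases take at most $N\tau=en(k^3-k)/2$ expected iterations in total.

Finally, let $k=2$. Inequality~\eqref{eq:pairs} holds for every $f$, since $f(\{u,w\})+f(\{v,w\})\ge f(\{u\})+f(\{v\})\ge f(\{u,v\})$. Take $\{u,v\}=O$, for which $f_1(O)=2t_2$. The same count of pairs shows that the value $t_2=t_k$ is reached within $\tau=3en\le enk^3/2$ expected iterations.
\end{proof}

Phase~1 also settles two points that the proof in~\cite{qian} passes over. That proof charges no time for leaving level $0$. It also assumes that the tracked set is nonempty afterwards, whereas no singleton ever enters $P$ when $f\equiv0$.

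The condition $k\ge2$ cannot be dropped. For $k=1$, take $n\ge2$ and $f(X)=|X\cap\{s\}|$ for a fixed item $s$. Then $P=\{\emptyset\}$ until $\{s\}$ is generated, which takes $n(1-1/n)^{1-n}\ge2n>en/2$ expected iterations. On the other hand, (P2) shows that an optimum is always found within $2en$ expected iterations when $k=1$.

The triangle inequality can be relaxed, for $\alpha\ge1$, to
\begin{equation}\label{eq:relaxed}
d(u,v)\le\alpha\,(d(u,w)+d(w,v))\qquad\text{for all }u,v,w\in V.
\end{equation}

\begin{corollary}
Under~\eqref{eq:relaxed}, Theorem~\ref{thm:card} holds with the ratio $1/(2\alpha)$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:metric} holds with $\dv(O)/\alpha$ in place of $\dv(O)$, and~\eqref{eq:pairs} holds with $d(u,v)/\alpha$ in place of $d(u,v)$ on its right side. The proof thus applies with $b/\alpha$ in place of $b$, and then $t_k\ge\OPT/(2\alpha)$.
\end{proof}

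\section{MOEAs for Result Diversification with a Matroid Constraint}\label{sec:matroid}

For a matroid, the objectives chosen in~\cite{qian} are
\begin{equation}\label{eq:bi-matroid}
f_1(X)=g(X),\qquad f_2(X)=|X|.
\end{equation}

\begin{theorem}\label{thm:matroid}
Let $\epsilon>0$. Under a matroid constraint of rank $r$, start the GSEMO with objectives~\eqref{eq:bi-matroid} from any feasible set. It finds a basis $X$ with $g(X)\ge(1/2-\epsilon/(4n))\cdot\OPT$ within $O(r^2n^2\log(2+n/\epsilon))$ expected iterations if $r\ge3$, and within $O(n^4)$ if $r\le2$. Both bounds are $O(rn^3(n+(r\log r)/\epsilon))$.
\end{theorem}

One lemma suffices, and its ingredients are known. The pairing of two bases is due to Brualdi~\cite{brualdi}. The estimate for $f$ is the classical one for local search~\cite{fisher}. The count of triangles appears in~\cite{borodin}, where it is applied only to the items in which the two bases differ; this forces a case distinction on their number. We apply it to all $r$ items, pairing each common item with itself as in~\cite{cevallos}.

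\begin{lemma}\label{lem:swap}
Let $r\ge3$, and let $X$ be a basis with $g(X)<\OPT/2$. Exchanging one item of $X$ yields a basis $X'$ with $g(X')-g(X)\ge(\OPT-2g(X))/r$.
\end{lemma}
\begin{proof}
For $o\in O$ let $\Gamma(o)=\{x\in X: X-x+o\text{ is a basis}\}$. If $o\in X$, then $\Gamma(o)=\{o\}$. Otherwise $\Gamma(o)+o$ is the unique circuit in $X+o$. Each $S\subseteq O$ is thus an independent set spanned by $\bigcup_{o\in S}\Gamma(o)$, so this union has at least $|S|$ items. By Hall's theorem, we can write $X=\{x_1,\dots,x_r\}$ and $O=\{o_1,\dots,o_r\}$ so that every $X_i=X-x_i+o_i$ is a basis.

For the quality, submodularity and~\eqref{eq:sub} give
\begin{align*}
\sum_i\bigl(f(X_i)-f(X)\bigr)&=\sum_if(o_i\mid X-x_i)-\sum_if(x_i\mid X-x_i)\\
&\ge\sum_if(o_i\mid X)-\sum_if(x_i\mid\{x_1,\dots,x_{i-1}\})\ \ge\ f(O)-2f(X).
\end{align*}
For the diversity, sum $d(o_i,o_j)\le d(o_i,x_l)+d(o_j,x_l)$ over all $i<j$ and $l\notin\{i,j\}$. Each pair of $O$ occurs $r-2>0$ times on the left, and each $d(o_i,x_l)$ with $i\ne l$ occurs $r-2$ times on the right. Hence
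\[
\sum_i\bigl(\dv(X_i)-\dv(X)\bigr)=\sum_i\sum_{l\ne i}d(o_i,x_l)-2\,\dv(X)\ge\dv(O)-2\,\dv(X).
\]
Together these give $\sum_i(g(X_i)-g(X))\ge\OPT-2g(X)>0$. Take the best $X_i$ as $X'$.
\end{proof}

As in~\cite{cevallos}, we follow the gap to the target rather than the relative growth of $g$. No lower bound on the starting value is then needed.

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
If $r\le2$, every feasible set differs from $O$ in at most four items. By (P1) and (P2), an optimal basis is in $P$ within $3en^4$ expected iterations.

Let $r\ge3$. By (P1), the largest size in $P$ never decreases. Until it equals $r$, some item can be added to the largest member. So $P$ contains a basis after at most $r/p_1=O(r^2n)$ expected iterations.

From then on $P$ contains exactly one basis $X$, and by (P1) the gap $\OPT/2-g(X)$ never increases. It starts at no more than $\OPT/2$. While it is positive, Lemma~\ref{lem:swap} provides a move that shrinks it to at most $1-2/r$ times its value. After $\lceil(r/2)\ln(2+2n/\epsilon)\rceil$ such moves, it is at most $\epsilon\cdot\OPT/(4n)$. Each move takes at most $1/p_2=O(rn^2)$ expected iterations, which gives the first bound. The last claim follows from $\ln(2+n/\epsilon)\le1+n/\epsilon$ and $r\le n$.
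\end{proof}

The proof never chains two triangle inequalities. It therefore loses only a factor $\alpha$ under~\eqref{eq:relaxed}, where the analyses in~\cite{zadeh,qian} lose $\alpha^2$.

\begin{corollary}
Under~\eqref{eq:relaxed}, Theorem~\ref{thm:matroid} holds with the ratio $(1/2-\epsilon/(4n))/\alpha$.
\end{corollary}
\begin{proof}
The count of triangles now gives $\dv(O)/\alpha$ in place of $\dv(O)$. Thus Lemma~\ref{lem:swap} and the gap argument apply with $\OPT/\alpha$ in place of $\OPT$. The case $r\le2$ is unchanged.
\end{proof}

\section{Analysis under Dynamic Environments}\label{sec:dynamic}

In the dynamic setting of~\cite{qian}, the matroid is fixed, while $f$ and $d$ may be replaced by any other monotone submodular function and metric. The algorithm must recover its ratio starting from the basis that it already holds.

\begin{theorem}\label{thm:dynamic}
After such a change, the GSEMO with objectives~\eqref{eq:bi-matroid}, started from the old basis, finds a basis with ratio $1/2-\epsilon/(4n)$ for the new objective within the bounds of Theorem~\ref{thm:matroid}. In particular, $O(rn^3(n+(r\log r)/\epsilon))$ expected iterations suffice.
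\end{theorem}
\begin{proof}
The old basis is still feasible, and Theorem~\ref{thm:matroid} allows any feasible start.
\end{proof}

For $r\ge3$ the argument uses only single exchanges. Local search that always takes the best exchange therefore also recovers the ratio, in $O(r\log(2+n/\epsilon))$ steps. Rank two is a real exception. Take the points $0,1,2,3$ on a line, with $f\equiv0$ and $\lambda=1$, and allow one point from each of $\{0,2\}$ and $\{1,3\}$. The basis $\{1,2\}$ and both of its neighbors have value $1$, while $\OPT=3$.

\section{Conclusion}\label{sec:conclusion}

The guarantee of the GSEMO under a cardinality constraint follows from one comparison of average distances, together with the fact that good sets are closed under domination and greedy extension. The guarantees for matroids, static and dynamic, follow from one count of triangles and a shrinking gap. Our count in the cardinality case credits each step with only $a+2b$, although a leader of size $j$ gains at least $a+jb$. We have not tried to determine the best dependence on $k$.

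\begin{thebibliography}{99}

\bibitem{zadeh}
S.~Abbasi Zadeh and M.~Ghadiri.
Max-sum diversification, monotone submodular functions and semi-metric spaces.
arXiv:1511.02402, 2015.

\bibitem{abbassi}
Z.~Abbassi, V.~S. Mirrokni, and M.~Thakur.
Diversity maximization under matroid constraints.
In \emph{Proceedings of KDD}, 2013.

\bibitem{birnbaum}
B.~Birnbaum and K.~J. Goldman.
An improved analysis for a greedy remote-clique algorithm using factor-revealing LPs.
\emph{Algorithmica}, 55(1):42--59, 2009.

\bibitem{borodin}
A.~Borodin, A.~Jain, H.~C. Lee, and Y.~Ye.
Max-sum diversification, monotone submodular functions, and dynamic updates.
\emph{ACM Transactions on Algorithms}, 13(3), 2017. arXiv:1203.6397.

\bibitem{brualdi}
R.~A. Brualdi.
Comments on bases in dependence structures.
\emph{Bulletin of the Australian Mathematical Society}, 1(2):161--167, 1969.

\bibitem{cevallos}
A.~Cevallos, F.~Eisenbrand, and R.~Zenklusen.
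Local search for max-sum diversification.
In \emph{Proceedings of SODA}, 2017. arXiv:1607.04557.

\bibitem{fisher}
M.~L. Fisher, G.~L. Nemhauser, and L.~A. Wolsey.
An analysis of approximations for maximizing submodular set functions---II.
\emph{Mathematical Programming Study}, 8:73--87, 1978.

\bibitem{friedrich}
T.~Friedrich and F.~Neumann.
Maximizing submodular functions under matroid constraints by evolutionary algorithms.
\emph{Evolutionary Computation}, 23(4):543--558, 2015.

\bibitem{laumanns}
M.~Laumanns, L.~Thiele, and E.~Zitzler.
Running time analysis of multiobjective evolutionary algorithms on pseudo-Boolean functions.
\emph{IEEE Transactions on Evolutionary Computation}, 8(2):170--182, 2004.

\bibitem{qian}
C.~Qian, D.-X. Liu, and Z.-H. Zhou.
Result diversification by multi-objective evolutionary algorithms with theoretical guarantees.
arXiv:2110.09332, 2021.

\bibitem{ravi}
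S.~S. Ravi, D.~J. Rosenkrantz, and G.~K. Tayi.
Heuristic and special case algorithms for dispersion problems.
\emph{Operations Research}, 42(2):299--310, 1994.

\bibitem{zadicario}
R.~Zadicario and T.~Milo.
Fast and private max-sum diversification.
arXiv:2607.17196, 2026.

\end{thebibliography}

\end{document}
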